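# Variational Bayes Is Not Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of variational Bayes (VB) treats the normalized evidence lower bound as one more misspecified model. We ask whether this can be taken literally: is VB exact Bayesian inference under some wrong prior? We answer the question for mean-field VB in linear models with Gaussian noise, independent priors, and no duplicated non-Gaussian columns. There are only two cases. If each non-Gaussian column is orthogonal to every other column, the VB posterior mean is already exact. Otherwise it is not the posterior mean of any model with Gaussian noise, whatever the prior, decoder, or noise covariance. This holds in every dimension, at every local optimum, and without regularity conditions on the priors. The same dichotomy decides whether VB is admissible, and whether misspecification error dominates variational error under every regular truth. We also study how nearly a wrong prior can imitate VB. With weakly correlated columns, it cannot improve the exponent of the variational error. With smooth priors and $n$ replicates, it can match the VB mean to every order in $1/n$.

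## 1 Introduction

An analyst who reports a variational posterior has made two compromises. The model differs from the process that produced the data, and the reported distribution differs from the posterior of that model.

Wang and Blei [15] compare these two errors and show that, in regular problems, the first dominates in prediction. To handle local latent variables they use the *variational model*. Maximize the evidence lower bound (ELBO) over the local factors, exponentiate, and normalize. The result is a density for the data, which they analyze like any other misspecified likelihood.

This construction suggests that the two compromises might be one. Perhaps the variational model is the original model with a distorted prior, and VB computes its posterior mean. There would then be a truth under which the wrong prior and the approximate inference cancel. Does such a prior exist? If not, how close can one come?

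**Main idea.** We study these questions in the linear latent variable model

$$
z_j\sim\pi_j\ \text{ independently},\qquad x\mid z\sim\mathcal N(Wz,I_k), \tag{1}
$$

where $W$ has columns $w_1,\dots,w_d$. It covers Bayesian regression, variable selection, sparse coding, and binary factor models. Call coordinate $j$ *Gaussian* if $\pi_j$ is normal. Call the model *decoupled* if the column of each non-Gaussian coordinate is orthogonal to all other columns, and *coupled* otherwise.

The question needs a class of competing models, since any conditional distribution is the posterior of some joint distribution. We require only that the competitor contain Gaussian noise, however small. We show that in a coupled model no competitor reproduces the VB posterior mean.

The reason appears when the data are made complex. A posterior mean under Gaussian noise is a ratio of entire functions of $x$, so it is single-valued. A non-Gaussian prior gives its scalar shrinkage rule complex poles, and the coupled mean-field equations then have a multivalued solution. For example, observe the sum of a random sign, a standard normal variable, and the noise. The VB mean of the sign is $\tanh u$, where $x=2u-\tanh u$. This equation has an analytic inverse on the real line, but no meromorphic inverse on the plane. The main work is to exclude cancellations for arbitrary priors and designs, including those with $d>k$.

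§2.1 states the dichotomy and §2.2 applies it to prediction. §2.3 measures how well a wrong prior can approximate VB. §2.4 gives examples, including an exact cancellation when columns are duplicated.

**Related work.** Two lines of research lead to this question.

The first compares VB with the posterior of the *same* model. Mean-field means are exact for Gaussian targets [4], and symmetry gives further sufficient conditions [9, 10]. In high-dimensional regression, Mukherjee and Sen [11] give conditions for mean-field accuracy, and Qiu [12] studies its failure in the proportional regime. With local latent variables, VB converges to the optimum of the variational likelihood [14, 15], and examples show that this optimum can be biased [3, 13, 16]. Here VB is compared with all Gaussian-noise models at once, and the condition is necessary and sufficient.

The second asks which estimators have a Bayesian interpretation. Gribonval [5] shows that a posterior mean under Gaussian noise is a posterior mode for another prior. Kim et al. [8] write mean-field regression as penalized least squares. Our question runs in the opposite direction. Brown [1] shows that admissible estimators of a normal mean are generalized Bayes, which classically rules out non-smooth estimators. The VB mean is often real-analytic, so that argument does not suffice. Our proof borrows the use of complex zeros from Yang and Lee [17], and a differentiation device from proofs of the Darmois–Skitovich theorem [7].

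## 2 Variational Bayes as a misspecified model

### 2.1 The VB posterior mean and the variational model

We assume that the columns have unit length and span $\mathbb R^k$, and that no $\pi_j$ is a point mass. This can be arranged by rescaling $z$, and by shifting and projecting $x$. Write $\pi=\prod_j\pi_j$, $\varphi$ for the standard normal density, and $p$ for the marginal density of $x$ in (1).

Let $\mathcal Q$ contain all product distributions on $\mathbb R^d$. The variational log-likelihood and the variational model are

$$
\ell(x)=\max_{q\in\mathcal Q}\big\{\mathbb E_q\log\varphi(x-Wz)-\mathrm{KL}(q\,\|\,\pi)\big\},\qquad p^{\rm VB}\propto e^{\ell}. \tag{2}
$$

A maximizer is a *VB posterior*. Its mean is $m(x)$, and $Wm(x)$ is the *VB fit*. A *stationary point* is a $q$ with finite ELBO in which each factor is optimal given the others. These are the fixed points of coordinate ascent, and they include the local optima.

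A *Gaussian-noise model* has a possibly improper prior $\Pi$ on an arbitrary latent space, a likelihood $x\mid\omega\sim\mathcal N(y(\omega),\Sigma)$ with $\Sigma\succ0$, and a target $a(\omega)\in\mathbb R^k$. We require

$$
0<\int(1+|a(\omega)|)\,\mathcal N(x;y(\omega),\Sigma)\,\Pi(d\omega)<\infty\quad\text{for every }x.
$$

Its posterior mean is $\mathbb E[a\mid x]$. The maps $y$ and $a$ may be nonlinear.

**Assumption 1 (No duplicates).** No two non-Gaussian coordinates have parallel columns.

This assumption allows $d>k$ and arbitrarily strong correlation. The priors may be discrete, heavy-tailed, or different from one another.

**Theorem 1 (Dichotomy).** *Under Assumption 1, the following are equivalent.*

1. *The model is decoupled.*
2. *$p^{\rm VB}=p$, and $m(x)=\mathbb E[z\mid x]$ for every $x$.*
3. *$p^{\rm VB}$ is the marginal density of some Gaussian-noise model.*
4. *There is a Gaussian-noise model whose posterior mean, for each $x$ in a set of positive measure, equals the fit of some stationary point.*
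5. *The VB fit is an admissible estimator of $Wz$, $z\in\mathbb R^d$, under squared loss.*

*Proof sketch.* Each of statements 3–5 makes the residual $x-Wm$ agree with a meromorphic map on a set of positive measure. Three steps lead from there to statement 1.

1. The entire solution of the mean-field equations extends meromorphically to $\mathbb C^k$.
2. Its poles lie on hyperplanes. Picard's theorem, or a growth argument in the rational case, then makes each non-Gaussian coordinate depend on one linear function of $x$.
3. Such a coordinate must be orthogonal to all the others.

The full proof is in Appendices A and E. ∎

Thus a change of model can make the VB mean exact only when it was exact already. In a coupled model, no true distribution of $z$, however dependent its coordinates, makes the VB fit Bayes optimal. Choosing among local optima does not help.

### 2.2 The VB posterior predictive distribution

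We now add a global parameter and return to the comparison in [15]. Let

$$
\theta\sim\mathrm{Uniform}(\Theta),\qquad z_i\sim\pi,\qquad x_i\mid\theta,z_i\sim\mathcal N(\theta+Wz_i,I_k),\qquad i\le n,
$$

with $\Theta=[-1,1]^k$. The marginal likelihood is $p_\theta=p(\cdot-\theta)$. VB factorizes over all coordinates of $\theta$ and of each $z_i$.

The data are i.i.d. from $p_0$. Call $p_0$ a *regular truth* if it has finite variance, is not of the form $p_\theta$ with $\theta\in\Theta$, and $\int p_0\log p_\theta$ has a unique maximizer in $\Theta$. The two predictives average $p_\theta$ over the VB posterior and the exact posterior. The ratio of variational error to misspecification error is

$$
\Lambda_n=\frac{\|p^{\rm pred}_{\rm VB}-p^{\rm pred}_{\rm exact}\|_{\rm TV}}{\|p_0-p^{\rm pred}_{\rm exact}\|_{\rm TV}} .
$$

**Theorem 2 (Predictive distributions).** *Suppose Assumption 1 holds and the priors have finite variances.*

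1. *If the model is decoupled, then $\Lambda_n\to0$ almost surely under every regular truth.*
2. *If it is coupled, there are a constant $\kappa>0$ and regular truths, with $\sup_x|p_0/p-1|$ arbitrarily small, under which $\liminf_n\Lambda_n\ge\kappa$ almost surely.*

*Proof sketch.* In a coupled model, the variational score $\nabla\ell$ is not an affine function of the exact score, because the latter is meromorphic. So some perturbation of the truth leaves the exact limit fixed and separates the VB limit from it. The full proof is in Appendix B. ∎

The dominance result for local latent variables in [15, Theorem 4] rests on the two posteriors having a common limit. Theorem 2 identifies the models in this class for which they always do.

### 2.3 Approximating VB by a misspecified prior

Theorem 1 excludes equality. How close a wrong prior can come depends on the regime.

First fix the priors and let the correlations be weak. Take $k=d$ and $W=(I+\varepsilon J)^{1/2}$, where $J$ is a fixed symmetric matrix with zero diagonal. Let $f_j=\pi_j*\varphi$, which extends to an entire function. Let $\pi_j^u(dz)\propto e^{uz-z^2/2}\pi_j(dz)$.

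**Assumption 2 (Bounded variance and a simple zero).** The variances of $\pi_j^u$ are bounded over $j$ and $u\in\mathbb R$. For some $j$ whose row of $J$ is nonzero, $f_j$ has a simple complex zero.

Every non-Gaussian prior gives $f_j$ a zero (Lemma 7), so the second condition asks only that one zero be simple. Write $\mathrm{Risk}(z,\delta)=\mathbb E_z|\delta(x)-Wz|^2$. Let $\mathbb E_\Pi$ refer to (1) with $\pi$ replaced by $\Pi$.

**Theorem 3 (Weak correlation).** *Suppose Assumption 2 holds and fix $\gamma>0$. For all small $\varepsilon>0$:*

1. *$\sup_x|m(x)-\mathbb E_\pi[z\mid x]|\le C\varepsilon^2$.*
2. *Every probability measure $\Pi$ on $\mathbb R^d$ satisfies*
$$
\mathbb E_\Pi\big|Wm(x)-\mathbb E_\Pi[Wz\mid x]\big|^2>\varepsilon^{4+\gamma}\int e^{-|Wz|^2/2}\,\Pi(dz).
$$
3. *There is a single estimator $\delta$ such that, for every $z\in\mathbb R^d$,*
$$
\mathrm{Risk}(z,\delta)\le\mathrm{Risk}(z,Wm)-\varepsilon^{4+\gamma}e^{-|Wz|^2/2}.
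$$

*Statements 2 and 3 fail if $4+\gamma$ is replaced by any exponent below $4$.*

*Proof sketch.* The $\varepsilon^2$ term in the expansion of $e^\ell$ has a complex pole. A Gaussian mixture that matched this term too well on real data would also have to match it near the pole. A minimax argument then gives statement 3. The full proof is in Appendix C. ∎

Under its own prior, VB has excess risk $O(\varepsilon^4)$. No other prior that keeps a fixed share of its mass in a bounded set improves this exponent.

The answer is different in the large-sample regime of [14, 15]. Let $x\mid z\sim\mathcal N(Wz,I/n)$ be an average of $n$ replicates, with $W$ fixed and invertible.

**Assumption 3 (Smooth priors).** Each $\pi_j$ has a positive smooth density with $|\pi_j^{(l)}|\le C_l\pi_j$ for every $l$.

**Theorem 4 (Large samples).** *Under Assumption 3, for every $N$ there are proper priors $\Pi_n$ such that*

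$$
\sup_x\big|m(x)-\mathbb E_{\Pi_n}[z\mid x]\big|=O(n^{-N}).
$$

*Proof sketch.* Apply a truncated backward heat flow to $p^{\rm VB}$ and use the result as the prior of $Wz$. The full proof is in Appendix D. ∎

After rescaling, Theorem 1 applies at each $n$. So the obstruction is present at every sample size, although no expansion in powers of $1/n$ detects it.

### 2.4 Applying the theory

**Variable selection.** Take the prior $(1-\alpha)\delta_0+\alpha\mathcal N(0,\sigma^2)$ with fixed hyperparameters, as in the inner loop of [2]. Under Assumption 1, the VB fit is inadmissible unless the design is orthogonal. With $v=\sigma^2/(1+\sigma^2)$,

$$
f_j(u)/\varphi(u)=1-\alpha+\alpha\sqrt{1-v}\,e^{vu^2/2},
$$

and all zeros are simple. The variance of $\pi_j^u$ is at most $v+Cu^2e^{-vu^2/2}$. So Theorem 3 applies whenever $J\ne0$. It also applies to every two-point prior.

**Smooth shrinkage.** Student and logistic priors satisfy Assumption 3. For an invertible non-orthogonal design, their VB mean is a posterior mean to all orders in $1/n$, but never exactly.

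**Duplicated columns.** Assumption 1 cannot be dropped. Let $z_1,z_2$ be independent fair signs, let $z_3\sim\mathcal N(0,1)$, and let $x\mid z\sim\mathcal N(z_1+z_2+z_3,1)$. Equations (3) below reduce to

$$
u_1+u_2=x,\qquad u_1-\tanh u_1=u_2-\tanh u_2 .
$$

Hence $m_1=m_2=\tanh(x/2)$ and $m_3=x/2-\tanh(x/2)$. These are the exact posterior means when the signs instead have the Ising prior proportional to $e^{z_1z_2/2}$. Here the two errors do cancel.

## 3 Discussion

In coupled linear models without duplicates, the variational model cannot be realized by any latent variable model with Gaussian noise. Variational error is then distinct from misspecification error, and need not be dominated by it. Whether a wrong prior can absorb it approximately depends on the regime.

The proofs use Gaussian noise and unrestricted scalar factors. They do not cover block factorizations, parametric variational families, or count likelihoods. The estimator in Theorem 3 comes from a compactness argument, and finding an explicit one remains open.

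# Supplementary Material

## A Proof of Theorem 1

If $p_\Pi$ is the marginal density under the prior $\Pi$, Tweedie's formula reads $\mathbb E_\Pi[Wz\mid x]=x+\nabla\log p_\Pi(x)$. Put $g_j=-f_j'/f_j$. Then $\pi_j^u$ has mean $\tau_j(u)=u-g_j(u)$ and variance $\tau_j'(u)>0$.

A finite ELBO forces each factor to have finite variance, because the coordinates are independent. By the Gibbs variational principle, a stationary point has $q_j=\pi_j^{u_j}$ with $u_j=w_j^\top(x-\sum_{i\ne j}w_im_i)$. With $r=x-Wm$ and $t_j=w_j^\top r$, this says

$$
x=r+\sum_jw_jm_j,\qquad m_j=u_j-t_j,\qquad g_j(u_j)=t_j. \tag{3}
$$

**Lemma 5.** *The maximum in (2) is attained. The function $\ell$ is locally Lipschitz, and $-C(1+|x|^2)\le\ell\le\log p\le0$. For almost every $x$, every maximizer satisfies $\nabla\ell(x)=-r$.*

*Proof.* The ELBO is weakly upper semicontinuous, $\mathcal Q$ is weakly closed, and sublevel sets of $\mathrm{KL}(\cdot\|\pi)$ are weakly compact. This gives existence. The choice $q=\prod_j\pi_j^0$ gives the lower bound, and Jensen's inequality gives $\ell\le\log p$. Finally, $\ell+|x|^2/2$ is a finite supremum of affine functions with slopes $W\mathbb E_qz$. So it is convex, and $Wm(x)$ is a subgradient. ∎

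The main lemma is proved in Appendix E.

**Lemma 6 (Rigidity).** *Suppose Assumption 1 holds. Let $R$ be a $\mathbb C^k$-valued meromorphic function on $\mathbb C^k$, holomorphic near $\mathbb R^k$. Suppose that, for each $x$ in a subset of $\mathbb R^k$ of positive measure, (3) has a real solution with $r=R(x)$. Then the model is decoupled.*

*Proof of Theorem 1.* Assume statement 1. For non-Gaussian $j$ we have $u_j=w_j^\top x$, and $\pi_j^{u_j}$ is the exact marginal posterior. For the Gaussian coordinates, (3) is the nonsingular linear system for their exact posterior mean. So $m=\mathbb E[z\mid x]$. Lemma 5 and Tweedie's formula show that $\ell-\log p$ is constant. This proves statement 2.

Statement 2 gives statements 3 and 4 using model (1) itself. It also gives statement 5. The posterior mean of $Wz$ has Bayes risk at most $k$ and is the almost everywhere unique Bayes rule, so it is admissible.

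Conversely, a Laplace transform that converges absolutely on $\mathbb R^k$ is entire. So the marginal density of a Gaussian-noise model is entire and positive on $\mathbb R^k$, and its posterior mean is an entire function divided by that density. Statement 4 therefore gives the hypothesis of Lemma 6. So does statement 3, by Lemma 5.

For statement 5 we use Brown's theorem [1, Theorem 3.1.1]. An admissible estimator of the mean of $\mathcal N(\mu,I_k)$, $\mu\in\mathbb R^k$, under squared loss equals $x+\nabla\log(F*\varphi)(x)$ almost everywhere, for a nonzero measure $F$ with $F*\varphi$ finite everywhere. Lemma 6 applies again. ∎

## B Proof of Theorem 2

Put $K(\theta)=\int p_0\log p_\theta$ and $K^{\rm VB}(\theta)=\int p_0(x)\ell(x-\theta)\,dx$. By Lemma 5 and the uniform law of large numbers, their empirical versions converge uniformly on $\Theta$ almost surely.

The exact posterior therefore concentrates at the maximizer $\theta^*$ of $K$. The map $\theta\mapsto p_\theta$ is Lipschitz in total variation, so the exact predictive tends to $p_{\theta^*}$.

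If $q(\theta)$ has mean $\bar\theta$ and covariance $S$, the ELBO maximized over the local factors is

$$
\sum_{i=1}^n\ell(x_i-\bar\theta)-\frac n2\operatorname{tr}S-\mathrm{KL}\big(q\,\|\,\mathrm{Uniform}(\Theta)\big).
$$

Compare the optimum with uniform distributions on small fixed cubes. This gives $K^{\rm VB}(\bar\theta_n)-\frac12\operatorname{tr}S_n\to\max K^{\rm VB}$. Hence $S_n\to0$, the mean $\bar\theta_n$ approaches $\arg\max K^{\rm VB}$, and $\|p^{\rm pred}_{\rm VB}-p_{\bar\theta_n}\|_{\rm TV}\to0$.

In a decoupled model $K^{\rm VB}-K$ is constant. The numerator of $\Lambda_n$ then tends to zero, while the denominator tends to $\|p_0-p_{\theta^*}\|_{\rm TV}>0$. This proves statement 1.

In a coupled model there is $\chi\in C_c^\infty(\mathbb R^k)$ with

$$
\int\chi=0,\qquad\int\chi\,\nabla\log p=0,\qquad b:=\int\chi\,\nabla\ell\ne0 .
$$

Otherwise each component of $\nabla\ell$ would almost everywhere be a linear combination of $1$ and the components of $\nabla\log p$, contrary to Lemma 6. Set $p_0=p+s\chi$ for small $s>0$. This is a density, and $p_0/p\to1$ uniformly as $s\to0$.

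Comparing characteristic functions at a small fixed frequency in the direction of $\theta$ gives $\|p_\theta-p\|_{\rm TV}\ge c|\theta|$ on $\Theta$. Pinsker's inequality and a Taylor expansion then give

$$
K(0)-K(\theta)=\mathrm{KL}(p\|p_\theta)+s\int\chi\log\frac p{p_\theta}\ge(2c^2-Cs)|\theta|^2 .
$$

So $\theta^*=0$ is the unique maximizer. Since $p_0\ne p$, the truth lies outside the model and is regular.

Next, $K^{\rm VB}(\theta)=\int p_0(x+\theta)\ell(x)\,dx$ has second derivatives bounded on $\Theta$, uniformly in $s$. This follows from the quadratic bound on $\ell$ and the finite prior variances. Its gradient at zero is $b_0-sb$, where $b_0$ does not depend on $s$ or $\chi$. Choose the sign of $\chi$ so that $b_0^\top b\le0$. Then the gradient has norm at least $s|b|$.

Every maximizer of $K^{\rm VB}$ is a critical point or lies on $\partial\Theta$, so it has norm at least $c's$. The numerator of $\Lambda_n$ thus has lower limit at least $cc's$. The denominator tends to $s\|\chi\|_1/2$. ∎

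## C Proof of Theorem 3

Constants in this appendix do not depend on $\varepsilon$ or $\Pi$. We may assume $\gamma\le2$. Put $h=W^\top x$.

**Statement 1.** Let $q$ be the VB posterior, $\zeta=z-m$, and $Y=\zeta^\top J\zeta/2$. Since $u=h-\varepsilon Jm$ and $\mathbb E_qY=0$,

$$
\varphi(x-Wz)\,\pi(dz)=e^{\ell(x)}e^{-\varepsilon Y}q(dz).
$$

The functions $\tau_j'$ are bounded, so the $\zeta_j$ are sub-Gaussian under $q$, uniformly in $x$. They are independent and centered, and $J$ has zero diagonal, so $\mathbb E_q[\zeta Y]=0$. Expanding $e^{-\varepsilon Y}$ proves statement 1. It also gives

$$
p\,e^{-\ell}=1+\varepsilon^2G(u)+O(\varepsilon^3),\qquad G(u)=\tfrac12\sum_{i<j}J_{ij}^2\tau_i'(u_i)\tau_j'(u_j).
$$

The $\tau_j$ are Lipschitz. So for small $\varepsilon$, the mean $m$ grows at most linearly, and $u=h+O(\varepsilon)$ on bounded sets.

Define $L_j=f_j/\varphi$ and

$$
Z_0(h)=\prod_jL_j(h_j),\qquad Z_\Pi(h)=\int e^{h^\top z-|Wz|^2/2}\,\Pi(dz),\qquad Z^{\rm VB}(h)=\frac{e^{\ell(x)}}{\varphi(x)}.
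$$

On the cube $[-1,1]^d$ we have $Z_\pi=Z_0+O(\varepsilon)$, and hence

$$
Z^{\rm VB}=Z_\pi-\varepsilon^2GZ_0+O(\varepsilon^3). \tag{4}
$$

**Statement 2.** Suppose it fails for $\Pi$, and rescale $\Pi$ so that $Z_\Pi(0)=1$. Put $y=(Z_\Pi/Z^{\rm VB})^{1/2}$. By Lemma 5 and Tweedie's formula,

$$
4\int|\nabla_xy|^2e^\ell\,dx=\int|\nabla\log p_\Pi-\nabla\ell|^2\,p_\Pi\,dx\le\varepsilon^{4+\gamma}.
$$

The bounds of Lemma 5 are uniform in $\varepsilon$. Let $B_s$ be the ball of radius $s\ge1$ in the variable $h$, and let $\bar y$ be the average of $y$ over $B_1$. Poincaré's inequality gives

$$
\int_{B_s}|y-\bar y|^2\le e^{Cs^2}\varepsilon^{4+\gamma}.
$$

The function $Z_\Pi$ is convex, so its average over $B_1$ is at least $1$. It follows that $\bar y\ge c>0$ for small $\varepsilon$. With $Z=Z_\Pi/\bar y^2$, Cauchy–Schwarz yields

$$
\int_{B_s}|Z-Z^{\rm VB}|\le e^{Cs^2}\varepsilon^{2+\gamma/2}. \tag{5}
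$$

At a real point, $Z$ is at most its average over the surrounding unit ball. Also $|Z(h)|\le Z(\operatorname{Re}h)$. So (5) implies $|Z(h)|\le e^{C(1+|h|^2)}$ on $\mathbb C^d$.

Now set

$$
F=Z_0\,(Z-Z_\pi)+\varepsilon^2GZ_0^2 .
$$

Since $\tau_j'L_j^2=L_jL_j''-L_j'^2$, the function $F$ is entire and obeys the same kind of growth bound. By (4) and (5), its $L^1$ norm on the cube is at most $C\varepsilon^{2+\gamma/2}$.

Say coordinate $1$ has the simple zero $a$ of Assumption 2. At $h^*=(a,0,\dots,0)$,

$$
F(h^*)=-\tfrac12\varepsilon^2L_1'(a)^2\Big(\prod_{l\ne1}L_l(0)^2\Big)\sum_jJ_{1j}^2\tau_j'(0),
$$

so $|F(h^*)|=c\varepsilon^2$ with $c>0$.

Apply Cauchy's estimate to $s\mapsto F(sh)$ on $|s|=\sqrt N$. It shows that the degree-$N$ Taylor polynomial of $F$ has error at most $(C/\sqrt N)^N$ on the cube and at $h^*$. Every polynomial $P$ of degree at most $N$ satisfies $|P(h^*)|\le C^N\|P\|_{L^1([-1,1]^d)}$, by expansion in products of Legendre polynomials. Therefore, for some $C_1>1$ and all $N\ge4$,

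$$
c\varepsilon^2\le C_1^N\varepsilon^{2+\gamma/2}+(C_1/\sqrt N)^N .
$$

Take $N=\lfloor\gamma\log(1/\varepsilon)/(4\log C_1)\rfloor$. The first term is at most $\varepsilon^{2+\gamma/4}$, and the second decays faster than every power of $\varepsilon$. This is a contradiction for small $\varepsilon$.

**Statement 3.** Let $v_z$ be the right side of the claimed inequality, and let $S\subset\mathbb R^d$ be finite. The vectors in $\mathbb R^S$ that dominate the risk vector of some estimator form a convex, upward closed set. If $(v_z)_{z\in S}$ lay outside it, separation would give a probability $\Pi$ on $S$ with

$$
\int\mathrm{Risk}(z,\delta)\,d\Pi\ge\int v_z\,d\Pi\quad\text{for all }\delta .
$$

Taking the Bayes rule for $\Pi$ contradicts statement 2.

So the sets $\{\delta\in L^2(\varphi):\mathrm{Risk}(z,\delta)\le v_z\}$ have the finite intersection property. They are convex, and closed by Fatou's lemma, hence weakly closed. The set for $z=0$ is bounded, hence weakly compact. They therefore have a common element.

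Finally, take $\Pi=\pi$ in statement 2, or integrate statement 3 against $\pi$. Statement 1 bounds the possible gain by $C\varepsilon^4$, which excludes exponents below $4$. ∎

## D Proof of Theorem 4

Now take $f_j=\pi_j*\mathcal N(0,1/n)$ and $g_j=-f_j'/f_j$. Then $|f_j^{(l)}|\le C_lf_j$, so $g_j$ and each of its derivatives are bounded uniformly in $n$.

Write $g(u)=(g_j(u_j))_j$. The stationarity equations become $m=u-g(u)/n$ and $W^\top r=g(u)/n$. Hence

$$
W^{-1}x=u+n^{-1}\big((W^\top W)^{-1}-I\big)g(u).
$$

For large $n$, contraction gives a unique solution $u(x)$, whose derivatives of each positive order are uniformly bounded. By Lemma 5 and rescaling, $\nabla\ell=-nr=-W^{-\top}g(u(x))$. So $\ell$ is uniformly Lipschitz and $|\partial^\alpha p^{\rm VB}|\le C_\alpha p^{\rm VB}$.

Let $H_s$ be convolution with $\mathcal N(0,sI)$. The Lipschitz bound gives $H_sp^{\rm VB}\le Cp^{\rm VB}$ for $s\le1$. Define

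$$
\rho_s=\sum_{l=0}^N\frac{(-s\Delta/2)^l}{l!}\,p^{\rm VB},\qquad\text{so that}\qquad\frac{d}{ds}H_s\rho_s=\frac{(-s)^N}{N!}H_s(\Delta/2)^{N+1}p^{\rm VB}.
$$

Integrate over $0\le s\le1/n$. The difference $H_{1/n}\rho_{1/n}-p^{\rm VB}$ and its gradient are both bounded by $Cn^{-N-1}p^{\rm VB}$.

The function $\rho_{1/n}=p^{\rm VB}(1+O(1/n))$ is positive and integrable for large $n$. Normalize it and use it as the prior density of $Wz$. Tweedie's formula gives, uniformly in $x$,

$$
\mathbb E_{\Pi_n}[Wz\mid x]=x+n^{-1}\nabla\log H_{1/n}\rho_{1/n}=x+n^{-1}\nabla\ell+O(n^{-N-2})=Wm+O(n^{-N-2}).\qquad∎
$$

## E Proof of Lemma 6

Besides the theorems of Hadamard and Picard, we use three standard facts.

- A bounded holomorphic function extends across a proper analytic subset (Riemann; see [6]).
- A meromorphic function extends across an analytic set of codimension at least two (Levi; see [6]).
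- A meromorphic function on $\mathbb C^k$ that is algebraic over the rational functions is rational. Indeed, its product with the leading coefficient of its polynomial equation is entire and of polynomial growth.

**Lemma 7.** *Each $g=g_j$ is nonconstant and meromorphic on $\mathbb C$. Its poles are nonreal and come in conjugate pairs. It has one of three types.*

- ***Gaussian.*** *Here $\pi_j=\mathcal N(\mu_j,\sigma_j^2)$ and $u-g(u)=\mu_j+\sigma_j^2g(u)$.*
- ***Rational.*** *Here $g$ is rational with at least two poles in $\mathbb C$, and $u-g(u)=\mu_j+\sigma_j^2g(u)+O(1/u)$ at infinity, for some $\mu_j\in\mathbb R$ and $\sigma_j^2\ge0$.*
- ***Transcendental.*** *Here $g$ has infinitely many poles.*

*For the last two types, if a polynomial $P$ satisfies $g(u+P(g(u)))=g(u)$ on a nonempty open set, then $P=0$.*

*Proof.* The function $f=f_j$ is entire, positive on $\mathbb R$, and bounded by $e^{|u|^2/2}$. Its zeros are the poles of $g$. If they are finite in number, Hadamard's theorem gives $f=Qe^{-\alpha u^2/2-\beta u}$, with $Q$ a real polynomial and $\alpha,\beta$ real. Thus $g=\alpha u+\beta-Q'/Q$. Integrability gives $\alpha>0$, and $\tau_j'\ge0$ gives $\alpha\le1$. Put $\sigma_j^2=1/\alpha-1$ and $\mu_j=-\beta/\alpha$. If $Q$ is constant, then $f$ is a normal density, and so $\pi_j$ is normal.

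For the last claim, continue the identity analytically. If $P$ is nonconstant, then $v(u)=u+P(g(u))$ has a pole at each pole of $g$. In the transcendental case the poles of $g\circ v$ would accumulate there. In the rational case $\deg v\ge2$, so $\deg(g\circ v)>\deg g$. Both contradict $g\circ v=g$.

If $P$ is a constant $\omega$, then $f(u+\omega)=Cf(u)$. Taking Fourier transforms gives $e^{-i\xi\omega}\hat f(\xi)=C\hat f(\xi)$. Since $\hat f\ne0$ near zero, $\omega=0$. ∎

*Proof of Lemma 6.* Let $\mathcal G$ and $\mathcal A$ be the sets of Gaussian and non-Gaussian coordinates. Put $T_j=w_j^\top R$.

**Step 1: a local holomorphic solution.** If $T_j$ is nonconstant, discard the null set of real $x$ at which $T_j(x)$ is a critical value of $g_j$. At each remaining $x$ of the given set, $u_j=\gamma_j(T_j(x))$ for one of countably many local inverses $\gamma_j$ of $g_j$. If $T_j$ is constant, then $u_j$ has countably many possible values, and we let $\gamma_j$ be the corresponding constant.

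Each such $x$ lies in a complex ball $O$, with rational real center and rational radius, on which $R$ and all $U_j=\gamma_j(T_j)$ are holomorphic. There are countably many choices of $(O,\gamma_1,\dots,\gamma_d)$, so one choice serves a set of positive outer measure. By the identity theorem, on all of $O$,

$$
x=R+\sum_jw_jM_j,\qquad M_j=U_j-T_j,\qquad g_j(U_j)=T_j. \tag{6}
$$

This expresses $x$ as a holomorphic function of $R(x)$, so the Jacobian $DR$ is invertible on $O$. In particular no $T_j$ is constant, and each $\gamma_j$ is a local inverse of $g_j$.

Use $r=R(x)$ as local coordinates. With $B=I+\sum_{j\in\mathcal G}\sigma_j^2w_jw_j^\top$ and a constant vector $b$,

$$
x=b+Br+\sum_{j\in\mathcal A}w_j\big(\gamma_j(t_j)-t_j\big). \tag{7}
$$

**Step 2: each $U_j$ is meromorphic on $\mathbb C^k$.** This is clear for $j\in\mathcal G$. Fix $j\in\mathcal A$. By Assumption 1, for each $i\in\mathcal A\setminus\{j\}$ there is $v_i\perp w_i$ with $v_i^\top w_j=1$. In the coordinates $r$, define

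$$
\mathcal D_j=\partial_{w_j}^2\prod_{i\in\mathcal A\setminus\{j\}}\partial_{v_i},
$$

an operator of order $N=|\mathcal A|+1$. It annihilates affine functions and functions of any one $t_i$ with $i\in\mathcal A\setminus\{j\}$. So (7) gives

$$
\gamma_j^{(N)}(T_j)=w_j^\top\mathcal D_jx .
$$

Derivatives in $r$ are derivatives in $x$ with coefficients from $(DR)^{-1}$. The right side therefore extends to a meromorphic function $H$ on $\mathbb C^k$.

Let $X$ be the complement of the polar sets of $R$ and $H$, which is connected. The germs $y_l=\gamma_j^{(l)}(T_j)$ satisfy $dy_l=y_{l+1}\,dT_j$ and $y_N=H$. By successive integration they continue along every path in $X$. After a loop, $y_0$ changes by $P(T_j)$ for a polynomial $P$. The relation $g_j(y_0)=T_j$ persists, so Lemma 7 gives $P=0$. Thus $U_j$ is single-valued and holomorphic on $X$.

Let $x_0\notin X$ lie outside the indeterminacy set of $T_j$. Choose a closed disc, centered at some $u_0$, whose image under $g_j$ omits $T_j(x_0)\in\mathbb C\cup\{\infty\}$. Near $x_0$ the function $U_j$ avoids this disc, so $1/(U_j-u_0)$ extends by Riemann's theorem. The indeterminacy set has codimension at least two, and Levi's theorem completes the extension. The identities (6) now hold globally.

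If $j$ is transcendental, then $U_j$ is entire. Otherwise, on a generic disc transverse to its polar set, $U_j$ would take every large value near the center. The poles of $T_j=g_j(U_j)$ on that disc would then accumulate, which is impossible.

**Step 3: the poles of $R$ lie on hyperplanes with real normals.** Let $D$ be an irreducible component of the polar set. Work near a generic point $x_0$ of $D$, where $D=\{\zeta=0\}$ for a local coordinate $\zeta$. For some $s\ge1$, the function $\zeta^sR$ is holomorphic with value $\nu\ne0$ at $x_0$. Divide the coordinates into three classes.

- $\mathcal F$: $j\in\mathcal A$ and $T_j$ has no pole along $D$. Then neither does $U_j$, since it is entire or $g_j(\infty)=\infty$. So $M_j$ is holomorphic at $x_0$, and $w_j^\top\nu=0$.
- $\mathcal P$: $j\in\mathcal A$, and $T_j$ has a pole along $D$ but $U_j$ does not. Then $U_j$ equals a fixed pole of $g_j$ on $D$. Write $M_j=-T_j+K_j$ with $K_j=U_j$.
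- $\mathcal I$: $j$ is Gaussian, or $j$ is rational and $U_j$ has a pole along $D$. By Lemma 7, $M_j=\sigma_j^2T_j+K_j$ with $K_j=\mu_j$ on $D$.

In the last two classes, $K_j$ is holomorphic at $x_0$ and constant on $D$. Equation (6) becomes

$$
x=AR+\sum_{j\in\mathcal F}w_jM_j+\sum_{j\notin\mathcal F}w_jK_j,\qquad A=I-\sum_{j\in\mathcal P}w_jw_j^\top+\sum_{j\in\mathcal I}\sigma_j^2w_jw_j^\top .
$$

Multiplying by $\zeta^s$ and evaluating at $x_0$ gives $A\nu=0$. So the real linear system

$$
Av=0,\qquad w_j^\top v=0\quad(j\in\mathcal F)
$$

has a nonzero complex solution, and hence a nonzero real solution $v$. Since $A$ is symmetric, $v^\top x=\sum_{j\notin\mathcal F}(v^\top w_j)K_j$. This is constant on $D$ near $x_0$, so $D$ is a hyperplane with normal $v$.

If $a$ is a pole of $g_j$, the zero divisor of $U_j-a$ lies in the polar set of $R$. It is therefore a countable union of such hyperplanes.

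**Step 4: ridge coordinates are orthogonal to the rest.** Call $j\in\mathcal A$ a *ridge coordinate* if $U_j(x)=V(v^\top x)$ for some $v\neq0$ and some $V$ meromorphic on $\mathbb C$. Then $v^\top x$ is locally a function of $t_j$ alone.

Multiply (7) by $v^\top$ and apply $\mathcal D_i$ for $i\in\mathcal A\setminus\{j\}$. This gives $(v^\top w_i)\gamma_i^{(N)}=0$. The function $\gamma_i$ is not a polynomial, since $\gamma_i(g_i(u))=u$ would then fail at a pole of $g_i$. Hence $v^\top w_i=0$.

Now (7) shows that $v^\top Br$ is a function of $t_j$. So we may rescale $v$ to equal $B^{-1}w_j$. With $c=w_j^\top B^{-1}w_j\in(0,1]$ and $s=v^\top x$, equation (7) gives

$$
s=v^\top b+cV(s)+(1-c)\,g_j(V(s)).
$$

Thus $V$ is injective off its poles, so it is a Möbius map. Then $cu+(1-c)g_j(u)$ is a Möbius map too. Since $g_j$ has at least two poles, $c=1$.

As $B\succeq I$, this forces $Bw_j=w_j$. So $w_j$ is orthogonal to every Gaussian column. Also $v=w_j$, so it is orthogonal to every other non-Gaussian column.

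It remains to show that every $j\in\mathcal A$ is a ridge coordinate.

**Step 5: transcendental coordinates.** Here $U_j$ is entire and nonconstant. By Picard's theorem it takes at least two poles of $g_j$ as values. By Step 3, the preimage of each pole is a union of hyperplanes. Hyperplanes belonging to different values are disjoint, hence parallel. So all of them share one normal $v$.

On all but countably many hyperplanes $\{v^\top x=s\}$, the function $U_j$ omits every pole of $g_j$. It is constant there by Picard's theorem. By continuity, $U_j$ depends only on $v^\top x$.

**Step 6: rational coordinates.** By Steps 4 and 5, each transcendental column is orthogonal to all other columns. Let $\mathcal C$ be the set of remaining coordinates, and let $E$ be the orthogonal projection onto their span, of rank $k_0$. Then

$$
Ex=ER+\sum_{i\in\mathcal C}w_iM_i,\qquad T_i=w_i^\top ER\quad(i\in\mathcal C). \tag{8}
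$$

Each $U_i$ with $i\in\mathcal C$ is algebraic over $\mathbb C(T_i)$. So the field generated by $ER$ and these $U_i$ has transcendence degree at most $k_0$. By (8) it contains $k_0$ independent linear functions of $x$. Hence each $U_i$ is algebraic over $\mathbb C(x)$, and therefore rational.

These $U_i$ have no poles on $\mathbb R^k$, because $R$ has none. They are real there, because they are real on a set of positive outer measure. Lemma 7 then gives $M_i=\sigma_i^2T_i+O(1)$ on $\mathbb R^k$. For a rational coordinate $j$, solving (8) yields

$$
U_j(x)=\lambda^\top x+O(1)\ \text{ on }\mathbb R^k,\qquad\lambda=(1+\sigma_j^2)\Big(I+\sum_{i\in\mathcal C}\sigma_i^2w_iw_i^\top\Big)^{-1}w_j\ne0. \tag{9}
$$

Let $a$ be a pole of $g_j$. By Step 3, the zeros and poles of the rational function $Q=(U_j-a)/(U_j-\bar a)$ are hyperplanes with real normals. So

$$
Q(x)=\prod_lQ_l(v_l^\top x),
$$

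with finitely many pairwise non-parallel real $v_l$ and univariate rational functions $Q_l$.

Suppose $v_1$ is not parallel to $\lambda$. Choose a real $\xi\perp v_1$ that is orthogonal neither to $\lambda$ nor to any other $v_l$. For generic real $x_0$, equation (9) gives $Q(x_0+s\xi)\to1$ as $s\to\infty$. The product of the factors with $l\ne1$ is asymptotic to $Cs^e$, where $C\ne0$ and the integer $e$ do not depend on $x_0$. Hence $e=0$ and $Q_1(v_1^\top x_0)=1/C$, so $Q_1$ is constant.

Thus $Q$, and with it $U_j$, depends only on $\lambda^\top x$. Every non-Gaussian coordinate is a ridge coordinate, and Step 4 shows that the model is decoupled. ∎
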